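\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{cite, amssymb}
\usepackage[cmex10]{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\enab}{enab}

\begin{document}

\title{\LARGE \bf A Symmetric Bisimulation Proof for Dynamic Quantization
based Symbolic Abstractions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the theorem of Ren and Dimarogonas that a sampled,
incrementally stable control system on a union of bounded regions is
approximately bisimilar to a sufficiently fine dynamically quantized
abstraction. We prove both directions of the bisimulation at once, with one
three-term estimate and no case distinction at changes of region. The
precision condition is unchanged. We assume three covering and boundary
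conditions that the original proof uses but does not list as hypotheses.
Finally, scalar examples show that the theorem is false if any of them is
omitted, and that no term of the estimate can be reduced in general.
\end{abstract}

\section{Introduction}

A symbolic abstraction replaces a control system by a countable transition
system, on which controllers can be computed by discrete methods. The
replacement is justified by a bisimulation relation \cite{Milner} or by its
approximate version \cite{GP}. Such a relation imposes two obligations: the
abstraction must follow every transition of the system, and the system must
follow every transition of the abstraction.

For incrementally stable systems, Pola, Girard and Tabuada
\cite[Theorem 4.1]{PGT} built an abstraction by quantizing the states and the
reachable sets. They verified the two obligations separately. Ren and
Dimarogonas \cite[Theorem 1]{RD} extended the construction to a sequence of
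regions, each with its own setting of the zoom quantizer of \cite{Liberzon}.
Their proof splits each obligation again, according to whether the region
changes. Shorter arguments are known in other settings. Girard
\cite[Theorem 1]{Girard} uses the fact that the two obligations coincide for
deterministic systems with the same enabled inputs. In
\cite[Theorem 5.1]{PGT}, one estimate is used for both, under incremental
input-to-state stability. In \cite{RD}, however, the input sets differ and
this stronger stability property is not assumed.

This paper gives a symmetric proof of \cite[Theorem 1]{RD}. The abstraction
stores one input for each small cell that an abstract state can reach, and
this input is available to \emph{both} systems. Whichever system moves, the
other can therefore reply with the stored input of the corresponding cell.
Our first contribution is this common reply, which turns the four cases of
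\cite{RD}, and the two of \cite[Theorem 4.1]{PGT}, into one. The relation and
the idea of absorbing quantization errors by contraction are taken from
\cite{PGT}, and the view of bisimulation as a game is standard
\cite{Stirling}. Our second contribution concerns the statement. The proof in
\cite{RD} uses three covering and boundary conditions that do not follow from
the hypotheses listed there. We assume them explicitly and show that none can
be omitted.

\section{Control Systems and Incremental Stability}

\subsection{Notations}

We write $\|\cdot\|$ for the infinity norm and $\mathbf{B}(y,r)$ for the
closed ball with center $y$ and radius $r$. The class $\mathcal{KL}$ consists
of the functions $\beta(s,t)$, $s,t\geq0$, that are continuous and strictly
increasing in $s$, vanish at $s=0$, and decrease to zero as $t\to\infty$.

\subsection{Nonlinear Control Systems}

Let $\Sigma$ be the system $\dot{\xi}=f(\xi,u)$ on $\mathbb{R}^{n}$, where
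$u$ ranges over a given set of piecewise continuous signals with values in
$U\subseteq\mathbb{R}^{m}$. The map $f$ is continuous, and Lipschitz in the
state uniformly in the input. The solution starting at $x$ is written
$\mathbf{x}(t,x,u)$.

\begin{definition}[see \cite{Angeli}]
We call $\Sigma$ \textit{incrementally globally asymptotically stable
($\delta$-GAS)} with bound $\beta\in\mathcal{KL}$ if
\begin{equation}
\label{eq-gas}
\|\mathbf{x}(t,x,u)-\mathbf{x}(t,z,u)\|\leq\beta(\|x-z\|,t)
\end{equation}
for all states $x,z$, inputs $u$ and times $t\geq0$.
\end{definition}

Fix a sampling period $\tau>0$ and put $F(x,u):=\mathbf{x}(\tau,x,u)$. Let
$U_{1}$ be the set of inputs for which $F(\cdot,u)$ is defined on
$\mathbb{R}^{n}$.

\section{Approximate Equivalence}

A \textit{transition system} $T=(X,V,\Delta)$ has states
$X\subseteq\mathbb{R}^{n}$, inputs $V$ and successor sets
$\Delta(x,u)\subseteq X$. Its output is its state. An input $u$ is
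\textit{enabled} at $x$ if $\Delta(x,u)\neq\varnothing$, and $x$ is
\textit{blocking} if no input is enabled there. Initial states play no role
below.

\begin{definition}[see {\cite[Definition 3.2]{PGT}}]
\label{def-bis}
For transition systems with state sets $X_{1}$ and $X_{2}$, we write
$T_{1}\simeq_{\varepsilon}T_{2}$ if there is a relation
$\mathcal{R}\subseteq X_{1}\times X_{2}$ in which every state of either system
occurs, and such that for all $(x,q)\in\mathcal{R}$:
(i) $\|x-q\|\leq\varepsilon$; (ii) each transition from one of $x,q$ is matched
by a transition from the other, so that the successors satisfy
$(x',q')\in\mathcal{R}$.
\end{definition}

Matching transitions may carry different inputs. Although
\cite[Definition 5]{RD} is worded for a common input set, the systems in
\cite[Theorem 1]{RD} have different input sets, and the proof there matches
different inputs. Thus Definition \ref{def-bis} is the notion that theorem
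concerns; see also \cite[Definition 2]{RJD}.

\section{Dynamic Approximation}

This section recalls the construction of \cite{RD}. Its data are bounded
regions $\mathcal{S}_{i}\subset\mathbb{R}^{n}$, input sets
$U_{1}(\mathcal{S}_{i})\subseteq U_{1}$ and parameters $\mu_{i},\eta_{i}>0$,
for $i$ in a countable set $I$. In \cite{RD}, a new region is generated
whenever a trajectory comes within a distance $\omega$ of the boundary of the
current one. We do not need this rule, so the regions may be generated in any
way.

\subsection{Zoom Quantizer}

Fix $\Lambda>0$ and a positive integer $M$. For $\nu>0$ let
\[
[\mathcal{S}_{i}]_{\nu}:=\mathcal{S}_{i}\cap
\frac{\Lambda\nu}{\sqrt{n}}\{-M,\ldots,M\}^{n}.
\]
The quantizer $Q_{\mu_{i}}$ rounds each coordinate to the nearest multiple of
$\Lambda\mu_{i}/\sqrt{n}$, with ties rounded down. As in \cite{RD}, the
construction requires that it map $\mathcal{S}_{i}$ into
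$[\mathcal{S}_{i}]_{\mu_{i}}$. Rounding moves a coordinate by at most half a
step, so
\begin{equation}
\label{eq-round}
\|z-Q_{\mu_{i}}(z)\|\leq\Lambda\mu_{i}/2,\qquad z\in\mathcal{S}_{i}.
\end{equation}

\subsection{Approximation of States and Inputs}

Put $\mathcal{S}:=\bigcup_{i}\mathcal{S}_{i}$ and
$X_{2}:=\bigcup_{i}[\mathcal{S}_{i}]_{\mu_{i}}$. For $q\in X_{2}$, let
$I(q)\subseteq I$ index the regions in use at $q$. In \cite{RD} these are the
regions with $q\in[\mathcal{S}_{i}]_{\mu_{i}}$. On an overlap one may keep all
of them, or keep one to obtain a deterministic model. We allow any choice of
$I(q)$. For $i\in I(q)$, the local reachable set is
\[
\mathfrak{R}_{i}(\tau,q):=\mathcal{S}_{i}\cap
\{F(q,u):u\in U_{1}(\mathcal{S}_{i})\}.
\]

The \textit{cells} of $\mathcal{S}_{i}$ are the balls
$\mathbf{B}(y,\Lambda\eta_{i}/2)$ with $y\in[\mathcal{S}_{i}]_{\eta_{i}}$. They
have diameter $\Lambda\eta_{i}$. For each such cell $C$ that meets
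$\mathfrak{R}_{i}(\tau,q)$, store any one input
$\psi_{i}(q,C)\in U_{1}(\mathcal{S}_{i})$ with
\begin{equation}
\label{eq-store}
F(q,\psi_{i}(q,C))\in C\cap\mathfrak{R}_{i}(\tau,q).
\end{equation}
Let $U_{2}(q)$ be the set of all inputs stored at $q$, and let
$U_{2}:=\bigcup_{q}U_{2}(q)$.

\section{Symbolic Abstraction}

The sampled system on $\mathcal{S}$ is
$\bar{T}_{\tau}(\Sigma)=(\mathcal{S},\bar{U}_{1},\Delta_{1})$, where
$\bar{U}_{1}\subseteq U_{1}$. Its transitions are $x\to F(x,u)$ for $u$ in
$\enab(x):=\{u\in\bar{U}_{1}:F(x,u)\in\mathcal{S}\}$. (The proof is the same
if $\enab(x)$ is restricted further, say to the inputs of a current region.)
The abstraction is
$T_{\tau,\bar{\mu},\bar{\eta}}(\Sigma)=(X_{2},U_{2},\Delta_{2})$. Its
transitions from $q$ \textit{in region} $i\in I(q)$ are
\begin{equation}
\label{eq-abs}
q\to Q_{\mu_{i}}(F(q,v)),\quad v\in U_{2},\ 
F(q,v)\in\mathfrak{R}_{i}(\tau,q).
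\end{equation}

Given $\varepsilon>0$, consider the following conditions. The last two are
required for all $x\in\mathcal{S}$ and $q\in X_{2}$ with
$\|x-q\|\leq\varepsilon$.
\begin{itemize}
\item[(a)] Each region is covered by its cells.
\item[(b)] If $u\in\enab(x)$, then $F(q,u)\in\mathfrak{R}_{i}(\tau,q)$ for
some $i\in I(q)$.
\item[(c)] $U_{2}(q)\subseteq\enab(x)$.
\end{itemize}
Each is asserted without argument in the proof of \cite[Theorem 1]{RD}. In the
notation of that proof, (a) is the covering that produces the lattice point
$v$, and (b) is the step $\bar{x}\in\mathfrak{R}_{i}(\tau,q)$. Condition (c)
is the step $\Delta_{1}(x,u_{1})\in\mathcal{S}_{i}$ for $u_{1}=u_{2}$, which we
need only for the inputs stored at $q$.

\begin{theorem}[{\cite[Theorem 1]{RD}}, with (a)--(c) explicit]
\label{thm-main}
Let $\Sigma$ be $\delta$-GAS with bound $\beta$, let $\varepsilon>0$, and
suppose that (a)--(c) hold. If
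\begin{equation}
\label{eq-prec}
\beta(\varepsilon,\tau)+\Lambda\eta_{i}+\Lambda\mu_{i}/2\leq\varepsilon
\quad\text{for all } i\in I,
\end{equation}
then
$\bar{T}_{\tau}(\Sigma)\simeq_{\varepsilon}T_{\tau,\bar{\mu},\bar{\eta}}(\Sigma)$.
\end{theorem}

\begin{proof}
Relate $x\in\mathcal{S}$ and $q\in X_{2}$ when $\|x-q\|\leq\varepsilon$. Each
$q$ is related to itself, and each $x\in\mathcal{S}_{i}$ to $Q_{\mu_{i}}(x)$,
by \eqref{eq-round} and \eqref{eq-prec}.

From a related pair $(x,q)$, let \emph{either} system move, with input $w$.
Condition (b), or the definition \eqref{eq-abs} of the move, supplies a region
$i\in I(q)$ with $F(q,w)\in\mathfrak{R}_{i}(\tau,q)$. By (a), $F(q,w)$ lies in
a cell $C$ of that region. Let the other system reply with $\psi_{i}(q,C)$.
This input is enabled at $x$ by (c), and at $q$, in region $i$, by
\eqref{eq-store}.

The inputs $u$ and $v$ now applied at $x$ and at $q$ both steer $q$ into $C$.
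By \eqref{eq-gas} and \eqref{eq-round}, the successors $x'=F(x,u)$ and
$q'=Q_{\mu_{i}}(F(q,v))$ satisfy
\begin{align}
\|x'-q'\|&\leq\|x'-F(q,u)\|+\|F(q,u)-F(q,v)\|\nonumber\\
&\qquad+\|F(q,v)-q'\|\nonumber\\
&\leq\beta(\varepsilon,\tau)+\Lambda\eta_{i}+\Lambda\mu_{i}/2
\leq\varepsilon,\label{eq-chain}
\end{align}
so they are related.
\end{proof}

The update rule of \cite{RD} multiplies the quantization parameter by a
constant $\Omega_{\mathrm{in}}$ or $\Omega_{\mathrm{out}}$ at each new region.
Substitution in \eqref{eq-prec} gives the second theorem of that paper.

\begin{corollary}
Let $\Sigma$ be $\delta$-GAS with bound $\beta$ and let (a)--(c) hold. Suppose
that $(\mu_{i},\eta_{i})=\kappa_{i}(\mu_{0},\eta_{0})$ for $i=0,1,\ldots$,
where
$\kappa_{i}=\Omega_{\mathrm{in}}^{p_{i}}\Omega_{\mathrm{out}}^{i-p_{i}}>0$ and
$0\leq p_{i}\leq i$. If
$\beta(\varepsilon,\tau)+\kappa_{i}\Lambda(\eta_{0}+\mu_{0}/2)\leq\varepsilon$
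for all $i$, then
$\bar{T}_{\tau}(\Sigma)\simeq_{\varepsilon}T_{\tau,\bar{\mu},\bar{\eta}}(\Sigma)$.
\end{corollary}

\begin{remark}
Suppose that $U_{1}(\mathcal{S}_{i})=\bar{U}_{1}$ for all $i$ and that
$\mathcal{S}$ is invariant, that is,
$F(\mathcal{S}\times\bar{U}_{1})\subseteq\mathcal{S}$. Then (c) holds, and (b)
says that one step from $q$ stays within the regions in use at $q$. In
particular, (b) is automatic if $I(q)=I$ for all $q$.
\hfill$\square$
\end{remark}

\begin{remark}
The transition rule in \cite{RD} leaves the index of the quantizer
unspecified. It can be read as also allowing transitions
$q\to Q_{\mu_{j}}(F(q,v))$ beyond \eqref{eq-abs}, for any $j$ with
$F(q,v)\in\mathcal{S}_{j}$. The conclusion persists if each such $v$ is enabled
at every $x$ related to $q$, which the proof in \cite{RD} assumes of all
abstract transitions. Indeed, \eqref{eq-chain} then applies with $u=v$ and
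$i=j$.
\hfill$\square$
\end{remark}

\section{Illustrative Examples}

Throughout this section $n=\Lambda=1$, the input signals are constant,
$U_{1}(\mathcal{S}_{i})=\bar{U}_{1}=U$, and
$I(q)=\{i:q\in[\mathcal{S}_{i}]_{\mu_{i}}\}$. All the systems are $\delta$-GAS
with $\beta(s,t)=se^{-t}$.

\subsection{One Region}

Take $\dot{\xi}=-\xi+u$ and $\tau=\ln3$, so that $F(x,u)=(x+2u)/3$. Let
$\mathcal{S}=[0,16]$, $M=4$, $\mu=12$ and $\eta=4$. Then $X_{2}=\{0,12\}$, the
cells are $[4k-2,4k+2]$ for $k=0,\ldots,4$, and \eqref{eq-prec} reads
$\varepsilon\geq15$.

\emph{The estimate is sharp.} Given $\varepsilon<15$, let $U=\{9,c\}$ with
$\max\{9,\varepsilon\}<c<15$. The region is invariant, and (a)--(c) hold. We
have
\[
F(0,9)=6<F(0,c)<10=F(12,9)<F(12,c)<14.
\]
Every cell containing $F(q,c)$ thus contains $F(q,9)$, so we may always store
the input $9$. The only successor of the abstract state $0$ is then
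$Q_{\mu}(6)=0$. Under the input $c$, every concrete state converges to
$c>\varepsilon$. Hence no concrete state can be related to $0$, and the
conclusion fails for this $\varepsilon$. Consequently, none of the three terms
on the left of \eqref{eq-prec} can be given a smaller coefficient in
Theorem~\ref{thm-main}.

\emph{Condition (a) cannot be omitted.} Let $U=\{9\}$ and $\varepsilon=15$,
and change $\eta$ to $1$. Then (b), (c) and \eqref{eq-prec} hold. The cells lie
in $[-1/2,9/2]$ and miss the reachable points $6$ and $10$, so no input is
stored. Every abstract state is blocking and no concrete state is, so the
conclusion fails.

\emph{Condition (c) cannot be omitted.} Let $U=\{18\}$, $\varepsilon=15$ and
$\eta=4$, so that (a) and \eqref{eq-prec} hold. Since $F(0,18)=12$ and
$F(12,18)=16$, condition (b) holds and no abstract state is blocking. But
$F(16,18)>16$, so the concrete state $16$ is blocking and cannot be related to
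any abstract state.

\subsection{Two Regions}

\emph{Condition (b) cannot be omitted,} even when $\mathcal{S}$ is invariant
and neither system has a blocking state. Take $\dot{\xi}=-u\xi$, $U=\{1,5\}$
and $\tau=\ln2$, so that $F(x,u)=2^{-u}x$. Let
\[
\mathcal{S}_{0}=[1,20],\quad\mathcal{S}_{1}=[-2,2],\quad
\mu_{i}=1,\quad\eta_{i}=2,
\]
with $M=20$ and $\varepsilon=5$. The generation rule of \cite{RD} permits these
regions along the trajectory $10,5,5/2,5/4,\ldots$, with $\omega=1/2$. The
union $\mathcal{S}=[-2,20]$ is invariant, and (a), (c) and \eqref{eq-prec}
hold.

For $q\in\mathcal{S}_{0}$, the point $F(q,5)=q/32$ lies outside
$\mathcal{S}_{0}$. For $q\in\mathcal{S}_{1}$, it lies only in the cell
$[-1,1]$, which also contains $F(q,1)$. We may therefore always store the
input $1$, and it is enabled at every abstract state. Now any state $q$ related
to $x=20$ satisfies $q\geq15$, so all its successors are at least $7$. None of
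them is within $5$ of $F(20,5)=5/8$, and the conclusion fails.

\section{Conclusion}

Letting both systems reply with the stored input of a cell reduces the
bisimulation theorem of \cite{RD} to one estimate. The argument keeps the
original precision condition and does not depend on how the regions are
generated. It needs the covering and boundary conditions (a)--(c), which the
original proof also uses and without which the statement is false.

\end{document}
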